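# On the optimal number of particles in particle Markov chain Monte Carlo with a general proposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitt et al. (2012) show that the computing time of a particle Metropolis-Hastings sampler is smallest when the standard deviation $\sigma$ of the log-likelihood estimator is 0.92. They assume a Gaussian error of constant variance and a proposal equal to the posterior. For general proposals, later work minimizes upper bounds on the computing time. We keep the Gaussian model and analyze the computing time itself, for every posterior and every functional with finite asymptotic variance. First, for independent, Gaussian or Student random walk, and Gaussian autoregressive proposals, the optimal $\sigma$ is at least 0.84, and using more particles than the 0.92 rule prescribes never saves more than 1.8%. Second, for arbitrary proposals and a parameter dependent variance, we obtain the threshold 0.91 for a closely related criterion. Third, we find the exact large $\sigma$ behavior of the inefficiency for arbitrary proposals. Fourth, we show that the optimal $\sigma$ has no universal upper bound, and give an asymptotically sharp problem dependent bound.

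Keywords: Asymptotic variance; Computing time; Pseudo-marginal method; Simulated likelihood.

## 1 Introduction

This paper concerns the choice of the number of particles $N$ when an unbiased likelihood estimator is used in a Metropolis-Hastings sampler (Andrieu & Roberts, 2009; Andrieu et al., 2010). It builds on Pitt et al. (2012), who model the log-likelihood error as Gaussian with variance $\sigma^2\propto1/N$. They define the computing time as $\mathrm{CT}(\sigma)=\mathrm{IF}(\sigma)/\sigma^2$, where $\mathrm{IF}$ is the inefficiency factor. Their Lemma 5 states that $\mathrm{CT}$ is minimized at $\sigma=0.92$ and that $\mathrm{IF}(\sigma)\sim2e^{\sigma^2}$ for large $\sigma$. It requires the perfect proposal, which draws the parameters from their posterior, and an error variance that does not depend on the parameters.

We make four contributions. The first replaces the perfect proposal by a class containing the usual independent, random walk and autoregressive proposals. Theorem 1 shows that $\mathrm{CT}$ is then strictly decreasing on $(0,0.84]$, and that $\mathrm{CT}(0.92)\le1.018\,\mathrm{CT}(\sigma)$ for all $\sigma\le0.92$.

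The second contribution removes both assumptions. Theorem 2 compares the inefficiencies at any two noise levels, for any proposal and a parameter dependent variance. It shows that $\{1+\mathrm{IF}(\sigma)\}/\sigma^2$ is strictly decreasing on $(0,0.91]$.

The third contribution, Theorem 3, extends the large $\sigma$ result to every proposal, with an explicit constant. The fourth, Theorem 4, bounds the optimal $\sigma$ from above and shows that any such bound must depend on the problem.

The closest earlier work is Doucet et al. (2015), who allow general proposals. They minimize upper bounds on $\mathrm{CT}$ derived from a less efficient auxiliary chain, and recommend values of $\sigma$ between 1.0 and 1.7. They point out that their lower bounds apply only to the auxiliary chain. Other upper bounds are optimized by Andrieu et al. (2022), Sherlock (2024) and Pitt (2026). Sherlock et al. (2015) optimize a diffusion limit for product targets, and Schmon et al. (2021) locate the optimum by simulation for Gaussian targets.

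The minimizer of an upper bound need not be near the minimizer of $\mathrm{CT}$. For the proposals in Theorem 1, Corollary 1 of Doucet et al. (2015) and the ordering of Andrieu & Vihola (2015) give
$$\mathrm{IF}(0)\le \mathrm{IF}(\sigma)\le \mathrm{IF}(0)\,\mathrm{IF}_{\rm perfect}(\sigma).$$
These inequalities place the optimal $\sigma$ above 0.43 and give $\mathrm{CT}(0.92)\le4.54\,\mathrm{CT}(\sigma)$ for $\sigma\le0.92$. Theorem 1 replaces 0.43 by 0.84 and 4.54 by 1.018. We obtain this by differentiating the inefficiency of the actual chain with respect to $\sigma$.

## 2 MCMC inference with a Gaussian log-likelihood error

Let $\pi$ be the posterior distribution of $\theta$, let $q(\theta,d\theta')$ be the proposal, and let $r(\theta,\theta')$ be the Metropolis-Hastings ratio under the exact likelihood. As in Tierney (1998), the set $\{r>0\}$ is symmetric, and on it
$$r(\theta,\theta')\,\pi(d\theta)q(\theta,d\theta')=\pi(d\theta')q(\theta',d\theta),\qquad r(\theta,\theta')r(\theta',\theta)=1 .$$
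Let $z$ be the error in the log of the simulated likelihood, with density $g(z|\theta)$. From the state $(\theta,z)$ the sampler proposes $\theta'\sim q(\theta,\cdot)$ and $z'\sim g(\cdot|\theta')$. It accepts with probability $\min(1,e^L)$, where
$$L=\log r(\theta,\theta')+z'-z .$$
Its invariant distribution is $\pi(d\theta)e^zg(z|\theta)dz$.

**Assumption 1.** *The density $g(\cdot|\theta)$ is $\mathcal N(-\sigma_\theta^2/2;\sigma_\theta^2)$, where $\sigma_\theta=\sigma c(\theta)$ for a fixed measurable function $0<c\le1$. The cost of an iteration is proportional to $1/\sigma^2$.*

This describes a variance $\gamma^2(\theta)/N$ with $\gamma$ bounded, on taking $\sigma^2=\sup_\theta\gamma^2(\theta)/N$ and treating $N$ as continuous. The Gaussian form is supported by the limit theorem of Bérard et al. (2014).

Fix a functional $h(\theta)$ with posterior mean 0 and variance 1. For the stationary chain define
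$$\mathrm{IF}(\sigma)=\lim_{n\to\infty}\frac1n\mathrm{Var}\sum_{j=1}^nh(\theta_j),\qquad \mathrm{CT}(\sigma)=\frac{\mathrm{IF}(\sigma)}{\sigma^2}.$$
We assume throughout that the inefficiency $\mathrm{IF}(0)$ of the exact chain is finite. We write $\sigma_{\rm opt}$ for any minimizer of $\mathrm{CT}$. By Theorems 2 and 3, one exists whenever $\mathrm{IF}(0)>0$. The standard normal density and distribution function are $\phi$ and $\Phi$.

## 3 Analysis of the computing time

This section states and discusses the results. The proofs are in the Appendix.

### 3.1 Independent, random walk and autoregressive proposals

**Assumption 2.** *The error variance is constant, that is, $c\equiv1$.*

**Assumption 3.** *The posterior has a density $\omega$ with respect to a $\sigma$-finite measure $\nu$, and*
$$\nu(d\theta)q(\theta,d\theta')=\int\chi(dt)\,q_t(d\theta)\,q_t(d\theta')$$
*for a $\sigma$-finite measure $\chi$ and a probability kernel $q_t$.*

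Assumption 3 is the positivity condition of Doucet et al. (2015, Proposition 3), which goes back to Baxendale (2005). It covers the following proposals.

- Any independent proposal that dominates $\pi$. Take $\nu=q_t=q$.
- A Gaussian random walk with covariance $\Sigma$. Take $\nu$ and $\chi$ to be Lebesgue measure and $q_t=\mathcal N(t;\Sigma/2)$. Mixtures of such walks, including Student walks, follow by adding the mixing variable to $t$.
- A Gaussian autoregression with coefficient in $[0,1)$. Take $\nu=\chi$ to be its invariant law, and $q_t$ to be one step of the $\nu$-invariant autoregression whose coefficient is the square root of the original one.

**Theorem 1.** *Under Assumptions 1 to 3:*

*(i) $\mathrm{CT}$ is strictly decreasing on $(0,0.84]$, so that $\sigma_{\rm opt}\ge0.84$.*

*(ii) If $\mathrm{IF}(0.84)\ge15$, then $\mathrm{CT}$ is strictly decreasing on $(0,0.92]$.*

*(iii) Let $\tau\ge0.84$ and $x=(\tau/0.84)^2$. Then $\mathrm{CT}(\tau)\le x^{-1}e^{x-1}\,\mathrm{CT}(\sigma)$ for all $\sigma\le\tau$. In particular,*
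$$\mathrm{CT}(0.92)\le1.018\,\mathrm{CT}(\sigma)\qquad\text{for all }\sigma\le0.92 .$$

The perfect proposal satisfies Assumption 3, so the constant 0.84 in part (i) cannot be raised above the optimum 0.92 of Pitt et al. (2012). The theorem needs no spectral gap and no condition on the dimension, step size or shape of the posterior.

### 3.2 Arbitrary proposals and a parameter dependent variance

Put $a_0=\sqrt2\,\phi(0)=0.5641\ldots$ and $\psi(\sigma)=0.4571\sigma+0.5\sigma^2+0.2238\sigma^3$.

**Theorem 2.** *Under Assumption 1 alone:*

*(i) For $0\le\sigma\le\tau$,*
$$1\le\frac{1+\mathrm{IF}(\tau)}{1+\mathrm{IF}(\sigma)}\le\exp\{\tau^2-\sigma^2+a_0(\tau-\sigma)\}.$$
*Neither coefficient in the exponent can be reduced.*

*(ii) The function $\{1+\mathrm{IF}(\sigma)\}/\sigma^2$ is strictly decreasing on $(0,0.91]$. This is false in general if 0.91 is replaced by a number greater than 1.*

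*(iii) Every local minimizer $\sigma$ of $\mathrm{CT}$ satisfies $\psi(\sigma)\ge \mathrm{IF}(\sigma)/\{1+\mathrm{IF}(\sigma)\}$.*

The left inequality in part (i) also follows from the convex ordering of Andrieu & Vihola (2016). The quantity $1+\mathrm{IF}$ is the inefficiency of the chain run in continuous time, and is the criterion used by Sherlock et al. (2017). Part (iii) returns to the original criterion. If the inefficiency at the optimum is at least 1, 10 or 50, then $\sigma_{\rm opt}$ exceeds 0.59, 0.86 or 0.90 respectively.

### 3.3 Large values of $\sigma$

Define
$$\bar r(\theta)=\int r(\theta,\theta')\,q(\theta,d\theta'),\qquad \kappa=\int\frac{h^2}{\bar r}\,d\pi ,$$
with $0/0=0$.

**Theorem 3.** *Under Assumptions 1 and 2, we have $0<\kappa<\infty$,*
$$1+\mathrm{IF}(\sigma)\ge\frac{2\kappa e^{\sigma^2}}{1+e^{-\sigma^2/4}}\quad\text{for all }\sigma,\qquad\text{and}\qquad \frac{\mathrm{IF}(\sigma)}{2\kappa e^{\sigma^2}}\to1\quad\text{as }\sigma\to\infty .$$

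For the perfect proposal $\kappa=1$, which recovers Lemma 5(ii) of Pitt et al. (2012). The function $\bar r$ also appears in a lower bound of Sherlock (2024, Theorem 2), which has a smaller leading constant and assumes a left spectral gap.

**Theorem 4.** *Under Assumptions 1 and 2:*

*(i) If $\sigma_{\rm opt}\ge1$, then $\sigma_{\rm opt}^2-\log\sigma_{\rm opt}^2\le\log[5\{1+\mathrm{IF}(0)\}/\kappa]$.*

*(ii) If $|\log r|\le\ell$ wherever $r>0$, then $\mathrm{CT}$ is strictly increasing for $\sigma^2\ge4+4.5\ell$.*

*(iii) There is a family of independence samplers and functionals with $\mathrm{IF}(0)=1$ along which $\sigma_{\rm opt}^2\sim\log(1/\kappa)\sim\sup|\log r|\to\infty$.*

Part (iii) shows that part (i) is asymptotically sharp and that the bound in part (ii) has the right order in $\ell$.

### 3.4 Computational considerations

Let $N_0$ be the number of particles that gives $\sigma=0.92$. Under Assumptions 1 to 3, the optimal number is below $1.2N_0$. It is at most $N_0$ when $\mathrm{IF}(0.84)\ge15$. A search for the best $N$ can therefore be confined to $N\le N_0$ at a loss of at most 1.8%. The same is true when the proposal is tuned jointly with $N$, because Theorem 1 holds for each proposal in the class.

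Using fewer than $N_0$ particles can be worthwhile, and Theorem 4 limits how far one should go. For example, if the proposal is also reversible with respect to the posterior, then $0.84\le\sigma_{\rm opt}\le2$ however slowly the exact chain mixes.

## 4 Conclusions

The rule $\sigma=0.92$ was derived for a proposal that is unavailable in practice. We have shown that it gives, up to a small loss, the largest number of particles worth using with the standard proposals, whatever the posterior and the functional. No universal statement holds in the other direction.

All our results use the Gaussian error model. We have also not found the best thresholds. They lie between 0.84 and 0.92 in Theorem 1(i), and between 0.91 and 1 in Theorem 2(ii).

## 5 Appendix

### 5.1 The derivative of the inefficiency

Let $E$ denote expectation when $\theta\sim\pi$, $\theta'\sim q(\theta,\cdot)$, and $\xi,\xi'$ are standard normal, independent of each other and of $(\theta,\theta')$. Put
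$$z=\sigma_\theta\xi+\sigma_\theta^2/2,\qquad z'=\sigma_{\theta'}\xi'+\sigma_{\theta'}^2/2 .$$
We regard a function $f$ of the state as a function of $(\theta,\xi)$ or of $(\theta,z)$, as convenient. The invariant law of $(\theta,\xi)$ does not depend on $\sigma$, and derivatives in $\sigma$ are taken at fixed $\xi,\xi'$. Define
$$C=\min(e^{-z'},re^{-z}),\qquad J=1\{L<0\},\qquad \Delta=f(\theta,\xi)-f(\theta',\xi').$$

The proposal law of $z'$ has density $e^{-z'}$ with respect to its law under $E$. Hence the transition operator $P$ satisfies $(I-P)f=E[C\Delta\,|\,\theta,\xi]$, and the conditional acceptance probability is $\rho=E[C\,|\,\theta,\xi]$.

By detailed balance, expectations weighted by $C$ are unchanged when primed and unprimed variables are exchanged. We refer to this as symmetry. The exchange sends $L$ to $-L$, so for $\sigma>0$ the Dirichlet form is
$$\mathcal E(f)=E[f(I-P)f]=\tfrac12E[C\Delta^2]=E[C\Delta^2J].$$

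Write $v=(1+\mathrm{IF})/2$. The spectral theorem gives the standard representations (Kipnis & Varadhan, 1986)
$$v_\epsilon:=E[h(\epsilon+I-P)^{-1}h]=\sup_f\{2E[hf]-\epsilon E[f^2]-\mathcal E(f)\},\qquad v=\lim_{\epsilon\downarrow0}v_\epsilon=\sup_f\frac{E[hf]^2}{\mathcal E(f)}. \tag{1}$$
The suprema may be taken over square integrable or over bounded $f$.

We prove differential inequalities for $v_\epsilon$ with $h$ bounded and not necessarily normalized. Their integrated forms extend to square integrable $h$, because the resolvent has norm at most $1/\epsilon$. We then let $\epsilon\downarrow0$. We call these steps passing to the limit.

For bounded $f$, define two more functions of the state:
$$\Gamma=E[C\Delta J\,|\,\theta,\xi],\qquad D=\frac12\int_{r>0}q(\theta,d\theta')\,g(z-\log r\,|\,\theta')\{f(\theta,z)-f(\theta',z-\log r)\}^2 .$$

**Lemma 1.** *Let $h$ be bounded, $\epsilon>0$ and $f=(\epsilon+I-P)^{-1}h$.*

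*(i) For $\sigma>0$, $f$ is bounded and Lipschitz in $z$, and $(\epsilon+\rho)\partial_zf=\Gamma$.*

*(ii) $v_\epsilon$ is locally Lipschitz on $[0,\infty)$, and for almost every $\sigma$,*
$$\sigma v_\epsilon'=E[C\Delta^2J(\sigma_\theta\xi+\sigma_\theta^2)] \tag{2}$$
*and*
$$\sigma v_\epsilon'=2E\Big[\sigma_\theta^2\Big(D+\frac{\Gamma^2}{\epsilon+\rho}\Big)\Big]. \tag{3}$$

*Proof.* The series $f=\sum_{n\ge0}(1+\epsilon)^{-n-1}P^nh$ defines $f$ at every point and gives $|f|\le\|h\|_\infty/\epsilon$. Also,
$$(\epsilon+\rho)f=h+E[Cf(\theta',\xi')\,|\,\theta,\xi].$$
As a function of $z$, $C$ is Lipschitz with constant $e^{-z'}$. Its derivative is $-CJ$ outside the null event $L=0$. We may therefore differentiate under the expectation, which gives part (i).

For a fixed bounded function $f_1$ of $(\theta,\xi)$, the expression in braces in (1) depends on $\sigma$ only through $C$. On a range $\sigma\le\bar\sigma$ we have $|\partial_\sigma C|\le e^{\bar\sigma|\xi'|}(|\xi|+|\xi'|+\bar\sigma)$. So this expression is differentiable for $\sigma>0$, and is locally Lipschitz uniformly over $|f_1|\le\|h\|_\infty/\epsilon$. Its supremum $v_\epsilon$ is thus locally Lipschitz.

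Fix a point $\sigma>0$ at which $v_\epsilon$ is differentiable, and take $f_1$ to be the maximizer $f$ at that point. This gives a differentiable minorant that touches $v_\epsilon$ there, so $v_\epsilon'=-\frac12E[\Delta^2\partial_\sigma C]$. Since
$$-\sigma\partial_\sigma C=C\{J(\sigma_\theta\xi+\sigma_\theta^2)+(1-J)(\sigma_{\theta'}\xi'+\sigma_{\theta'}^2)\},$$
symmetry gives (2).

To obtain (3), fix $\theta,\theta',z'$ with $r>0$, and put $z_0=z'+\log r$. Then $CJ=re^{-z}1\{z>z_0\}$, and $z$ has density $e^zg(z|\theta)$. Moreover $(\sigma_\theta\xi+\sigma_\theta^2)g(z|\theta)=-\sigma_\theta^2\partial_zg(z|\theta)$. Integrating by parts, the integral over $z$ in (2) equals
$$\sigma_\theta^2\Big\{r\,g(z_0|\theta)\,\Delta^2\big|_{z=z_0}+2r\int_{z_0}^\infty\Delta\,\partial_zf\;g(z|\theta)\,dz\Big\}.$$
The second term has expectation $2E[\sigma_\theta^2\Gamma\partial_zf]$. Integrate the first against $e^{z'}g(z'|\theta')dz'$ and use $re^{z'}=e^{z_0}$. Its expectation is then seen to be $2E[\sigma_\theta^2D]$. Part (i) now gives (3). □

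### 5.2 Proof of Theorem 1

Under Assumption 2, let $B=E[CJ\,|\,\theta,\xi]$. Let $\delta$ be the density at zero of the proposed value of $L$, given the current state.

The next lemma uses the spectral structure of the independence sampler (Liu, 1996; Gåsemyr, 2006) and a variance identity of the kind studied by Efron & Johnstone (1990). We prove what we need directly.

**Lemma 2.** *Suppose that Assumption 2 holds and that $q$ is an independent proposal with $\pi=\omega q$. Let $Y=z+\log\omega(\theta)$. For bounded $f$, put $\bar f(y)=E[f\,|\,Y<y]$ and $F=f-\bar f(Y)$. Then $E[F^2]=\mathrm{Var}(f)$, and*
$$\mathcal E(f)=E[\rho F^2],\qquad E[\{(I-P)f\}^2]=E[\rho^2F^2],\qquad \Gamma=BF,\qquad E[D]\le E[\delta F^2].$$

*Proof.* The distribution function $G$ of $Y$ has a positive continuous density. Put $S(y)=E[f1\{Y<y\}]$. Then $(S^2/G)'=2\bar fS'-\bar f^2G'$, and integration gives
$$E[2f\bar f(Y)-\bar f(Y)^2]=(Ef)^2.$$
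Hence $E[F^2]=\mathrm{Var}(f)$. By polarization, the linear map $T:f\mapsto F$ takes covariances to inner products.

The invariant law of the state has density $e^Y$ with respect to its proposal law, and $L=Y'-Y$. Accepted moves therefore have density
$$\min(e^{-Y},e^{-Y'})=\int e^{-y}1\{Y<y\}1\{Y'<y\}\,dy$$
with respect to the invariant law. With $Q_yf=1\{Y<y\}\{f-\bar f(y)\}$, this gives
$$(I-P)f=\int e^{-y}G(y)\,Q_yf\,dy,\qquad \rho=\int_Y^\infty e^{-y}G(y)\,dy .$$
Considering $Y<y$ and $Y\ge y$ separately shows that $TQ_yf=1\{Y<y\}F$. Thus $T(I-P)f=\rho F$. Since $(I-P)f$ has mean zero, the first two identities follow.

Restricting to moves with $Y'<Y$ gives $B=e^{-Y}G(Y)$ and $\Gamma=e^{-Y}G(Y)F$, which is the third identity.

Finally, $\delta=\int q(d\theta')g(Y-\log\omega(\theta'))$ is a function of $Y$. The measure $q(d\theta')g(Y-\log\omega(\theta'))/\delta$ is the conditional law of the parameter given $Y$ under the invariant distribution. Hence $E[D\,|\,Y]=\delta\,\mathrm{Var}(f\,|\,Y)\le\delta\,E[F^2\,|\,Y]$. □

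**Lemma 3.** *Let $L=L_0+\sigma\zeta$, where $\zeta$ is standard normal and independent of $L_0\in[-\infty,\infty)$. Put $\rho=E\min(1,e^L)$ and $B=E[e^L;L<0]$, and let $\delta$ be the density of $L$ at zero. Then*
$$\sigma^2(\delta+B^2/\rho)\le K(\sigma)(\rho-\rho^2/2),\qquad K(\sigma)=0.9995\max\{1,(\sigma/0.84)^2\}, \tag{4}$$
*and, if $\sigma\le0.92$,*
$$\sigma^2(\delta+B^2/\rho)\le0.935\,\rho . \tag{5}$$

*Proof.* For $\sigma>0.84$, inequality (4) follows from the case $\sigma=0.84$ by moving an independent normal variable into $L_0$. In each inequality, the left side minus the right side is convex in $(\delta,B,\rho)$ and vanishes at the origin. By Jensen's inequality we may take $L_0$ to be a finite constant, which we write as $-\sigma(w+\sigma)$.

The Mills ratio $M(x)=\Phi(-x)/\phi(x)=\int_0^\infty e^{-xy-y^2/2}dy$ is decreasing and convex, with $M'(x)=xM(x)-1$. We have $\sigma\delta=\phi(w+\sigma)$ and $\rho=A+B$, where
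$$A=\Phi(-w-\sigma)=\phi(w+\sigma)M(w+\sigma),\qquad B=e^{-\sigma w-\sigma^2/2}\Phi(w)=\phi(w+\sigma)M(-w).$$
Put $p=B/\rho$ and
$$S=\frac{\sigma^2(\delta+B^2/\rho)}{\rho}=\sigma\Big\{\frac1{M(w+\sigma)+M(-w)}+\sigma p^2\Big\}.$$

*Step 1: reduction to two values of $\sigma$.* For fixed $w$, the expression in braces increases with $\sigma$. Let $x=\sigma(w+\sigma)$, so that $B\le e^{-x+\sigma^2/2}$. For $\sigma\le0.84$,
$$-\sigma\partial_\sigma\rho=\sigma\phi(w+\sigma)+xB\le\sigma\phi(0)+e^{\sigma^2/2-1}<1\le2-\rho .$$
So $\sigma/(2-\rho)$ increases on this range, and hence so does $S/(1-\rho/2)$. It is therefore enough to prove
$$S+\rho/2\le0.9995\ \text{ at }\sigma=0.84,\qquad S\le0.935\ \text{ at }\sigma=0.92 . \tag{6}$$

*Step 2: tangent bounds.* Fix $w_0$. Put $n_1=-M'(w_0+\sigma)$, $n_2=-M'(-w_0)$ and
$$(\alpha,\beta)=\frac{(n_2,n_1)}{n_2M(w_0+\sigma)+n_1M(-w_0)},\qquad \lambda=1-\sigma M(-w_0),\qquad \mu=(B+\lambda A)\big|_{w=w_0}.$$
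The convex function $\alpha M(w+\sigma)+\beta M(-w)$ has value 1 and derivative 0 at $w_0$. Hence $\phi(w+\sigma)\le\alpha A+\beta B$ for all $w$.

Similarly, $\partial_w(B+\lambda A)=\sigma\phi(w+\sigma)\{M(-w_0)-M(-w)\}$ changes from positive to negative at $w_0$. Hence $B+\lambda A\le\mu$ for all $w$.

Both inequalities remain true if $\alpha,\beta,\mu$ are rounded up and $\lambda$ is rounded down. They give
$$S\le U(p):=\sigma^2p^2+\sigma\{\alpha(1-p)+\beta p\},\qquad \frac\rho2\le V(p):=\frac{\mu}{2\{p+\lambda(1-p)\}},$$
the second wherever its denominator is positive.

*Step 3: evaluation.* The functions $U$ and $V$ are convex on the intervals in Table 1, so it suffices to evaluate the bounds at the endpoints.

Table 1: Rounded constants from Step 2. The last two columns give $U+V$ for $\sigma=0.84$ and $U$ for $\sigma=0.92$, rounded up.

| $\sigma$ | $w_0$ | $\alpha$ | $\beta$ | $\lambda$ | $\mu$ | Range of $p$ | Left end | Right end |
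|---|---|---|---|---|---|---|---|---|
| 0.84 | −0.42 | 0.542 | 0.542 | 0.224 | 0.413 | [0.25, 0.57] | 0.9934 | 0.9945 |
| 0.84 | 0 | 0.823 | 0.329 | −0.053 | 0.341 | [0.57, 0.71] | 0.9957 | 0.9979 |
| 0.84 | 0.45 | 1.192 | 0.174 | −0.570 | 0.269 | [0.71, 1] | 0.9968 | 0.9863 |
| 0.92 | −0.46 | 0.556 | 0.556 | | | [0, 0.7] | 0.5116 | 0.9263 |
| 0.92 | 0.80 | 1.578 | 0.096 | | | [0.7, 1] | 0.9121 | 0.9348 |

For $\sigma=0.84$ and $p\le0.25$, the first row and $\rho\le1$ give $S+\rho/2\le U(0.25)+1/2=0.99938$. This proves (6). □

*Proof of Theorem 1.* Under Assumption 3, $r=\omega(\theta')/\omega(\theta)$. Write $q_t(\omega)=\int\omega\,dq_t$. The pair $(\theta,\theta')$ can be generated in two stages. First draw $t$ from the probability measure $q_t(\omega)\chi(dt)$. Then draw $\theta$ from $\omega q_t/q_t(\omega)$ and, independently, $\theta'$ from $q_t$.

Given $t$, we have an independence sampler with the same ratio $r$, and Lemma 2 applies to it. We mark its quantities with a subscript $t$. Each of $\rho$, $\Gamma$, $D$ and $(I-P)f$ is the conditional expectation of its subscripted version given $(\theta,\xi)$.

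Take $h$ and $f$ as in Lemma 1. The conditional Cauchy-Schwarz inequality gives $E[\Gamma^2/(\epsilon+\rho)]\le E[\Gamma_t^2/\rho_t]$. By (3) and Lemma 2,
$$\tfrac12\sigma v_\epsilon'\le\sigma^2E[(\delta_t+B_t^2/\rho_t)F_t^2]. \tag{7}$$
Applying (4), Lemma 2 and Jensen's inequality in turn,
$$\tfrac12\sigma v_\epsilon'\le K(\sigma)E[(\rho_t-\rho_t^2/2)F_t^2]\le K(\sigma)\Big(\mathcal E(f)-\tfrac12E[\{(I-P)f\}^2]\Big).$$

Now $\mathcal E(f)\le v_\epsilon$. Since $(I-P)f=h-\epsilon f$, we also have $E[\{(I-P)f\}^2]\ge E[h^2]-2\epsilon v_\epsilon$. So $I_\epsilon=2(1+\epsilon)v_\epsilon-E[h^2]$ satisfies
$$\sigma I_\epsilon'\le2(1+\epsilon)K(\sigma)I_\epsilon.$$
Gronwall's inequality and passing to the limit give
$$\mathrm{CT}(\tau)\le \mathrm{CT}(\sigma)\exp\int_\sigma^\tau\frac{2\{K(s)-1\}}s\,ds,\qquad0<\sigma\le\tau . \tag{8}$$

Lemma 2 also gives $\mathcal E(f)\le E[f^2]$ for every $f$, so (1) implies $\mathrm{IF}\ge1$. Since $K<1$ on $(0,0.84]$, part (i) follows from (8).

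For $\tau\ge0.84$, the integral in (8) is at most
$$\int_{0.84}^\tau\frac{2\{(s/0.84)^2-1\}}s\,ds=x-1-\log x.$$
At $\tau=0.92$ we have $x^{-1}e^{x-1}<1.018$. This proves part (iii).

Finally, (5) and (7) give $\sigma v_\epsilon'\le1.87v_\epsilon$ for $\sigma\le0.92$, while (3) gives $v_\epsilon'\ge0$. In the limit, $\mathrm{IF}$ is nondecreasing and locally Lipschitz on $(0,0.92]$, with $\sigma\mathrm{IF}'\le1.87(1+\mathrm{IF})$ almost everywhere. The right side is less than $2\,\mathrm{IF}$ when $\mathrm{IF}\ge15$. Together with part (i), this proves part (ii). □

### 5.3 Proof of Theorem 2

Put $m_0=2\phi(0)=0.79788\ldots$, $s=(\xi+\xi')/\sqrt2$ and $u=(\xi-\xi')/\sqrt2$. Then $\sqrt2\max(\xi,\xi')=s+|u|$. The next lemma is a transportation-information inequality in the sense of Guillin et al. (2009). We obtain its constants from the equation of Stein (1986).

**Lemma 4.** *Let $H(\xi,\xi')$ be locally Lipschitz, with $H$ and $\nabla H$ of at most exponential growth.*

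*(i) There is a function $k$, not depending on $H$, with $k(u)^2\le\min(1,|u|/4)$, such that*
$$E[H^2s]=2E[H\partial_sH],\qquad E[H^2(|u|-m_0)]=2E[k(u)H\partial_uH].$$

*(ii) For $c,c'\in[0,1]$,*
$$\sqrt2\,E[H^2\max(c\xi,c'\xi')]\le aE|\nabla H|^2+bE[H^2]$$
*holds for any $a>0$ with $b=m_0+2/a$. It also holds for $a=81/32$ and $b=9m_0/8+32/81$.*

*Proof.* Let $k$ be odd, with $k(u)=1-m_0M(u)$ for $u\ge0$. Then $k(0)=0$, $|k|<1$, $0<k'\le m_0$ and $uk-k'=|u|-m_0$. Both identities follow by Gaussian integration by parts.

It remains to show that $k(u)\le\sqrt u/2$ for $u>0$. For $u\le1/4$ this follows from $k\le m_0u$. For $u\ge4$ it holds strictly. If it failed in between, there would be a point $u=y^2>1/4$ with $k(u)=y/2$ and $k'(u)\le1/(4y)$. At such a point, however,
$$4yk'(u)-1=2y^4-4y^3+4m_0y-1=\Big(y-\frac54\Big)^2\Big(2y^2+y-\frac58\Big)+\Big(4m_0-\frac{25}8\Big)y-\frac3{128}.$$
This is positive, because $y>1/2$ and $4m_0-25/8>0.066$. The contradiction proves part (i).

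The left side in part (ii) is convex in $(c,c')$, so its maximum over $[-1,1]^2$ is attained at a corner. Reflecting the arguments of $H$ leaves the right side unchanged. We may therefore take $c=c'=1$. Part (i) gives
$$E[H^2s]\le aE(\partial_sH)^2+E[H^2]/a,\qquad E[H^2|u|]\le aE(\partial_uH)^2+(m_0+1/a)E[H^2],$$
which proves the first case. Part (i) also gives
$$E[H^2|u|]\le m_0E[H^2]+\tfrac94E(\partial_uH)^2+\tfrac19E[H^2|u|].$$
Solving for $E[H^2|u|]$ and adding the bound on $E[H^2s]$ with $a=81/32$ proves the second case. □

*Proof of Theorem 2.* Take $h$ and $f$ as in Lemma 1, and put $H=\sqrt C\,\Delta$. Then $E[H^2]=2\mathcal E(f)$ and
$$\partial_\xi H=\sigma_\theta\sqrt C\,(\partial_zf-J\Delta/2).$$
Expanding the square,
$$E(\partial_\xi H)^2=E\big[\sigma_\theta^2\{\rho(\partial_zf)^2-\Gamma\partial_zf\}\big]+\tfrac14E[\sigma_\theta^2C\Delta^2J].$$
By Lemma 1(i), the first term equals $-\epsilon E[\sigma_\theta^2(\partial_zf)^2]\le0$. By symmetry, $E(\partial_{\xi'}H)^2=E(\partial_\xi H)^2$. Hence
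$$E|\nabla H|^2\le\frac{\sigma^2}4E[H^2]. \tag{9}$$

The symmetric form of (2) gives
$$\sigma v_\epsilon'\le\tfrac12E\big[H^2\{\sigma^2+\sigma\max(c(\theta)\xi,c(\theta')\xi')\}\big].$$
Apply Lemma 4(ii) conditionally on $(\theta,\theta')$, and then use (9) and $\mathcal E(f)\le v_\epsilon$. With (3) for the lower bound, we obtain
$$0\le\sigma v_\epsilon'\le\Big\{\sigma^2+\frac\sigma{\sqrt2}\Big(\frac{a\sigma^2}4+b\Big)\Big\}v_\epsilon . \tag{10}$$

Taking $a=2\sqrt2/\sigma$ and $b=m_0+2/a$ gives $0\le v_\epsilon'\le(2\sigma+a_0)v_\epsilon$. Integrating and passing to the limit proves the inequalities in part (i). In particular, $\mathrm{IF}$ is finite and locally Lipschitz.

For the perfect proposal, $v=E[1/\rho]$ and $E[\rho]=2\Phi(-\sigma/\sqrt2)$ (Pitt et al., 2012, Lemmas 3 and 4). Hence $v\ge1/E[\rho]=1+a_0\sigma+o(\sigma)$ as $\sigma\to0$. Also $v\ge e^{\sigma^2}$, because $\rho\le e^{-z}$. So neither coefficient can be reduced.

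With the second choice of $(a,b)$, the expression in braces in (10) is at most $2\psi(\sigma)$. Passing to the limit gives
$$\sigma\,\mathrm{IF}'\le2\psi(\sigma)(1+\mathrm{IF})\quad\text{almost everywhere}.$$
Since $\psi$ is increasing and $\psi(0.91)<0.999$, the monotonicity in part (ii) follows. The last assertion of part (ii) is proved in Section 5.5. If $\psi<\mathrm{IF}/(1+\mathrm{IF})$ at some point, then by continuity $\mathrm{CT}$ is strictly decreasing near that point. This proves part (iii). □

### 5.4 Proof of Theorem 3

Let $\bar r_n(\theta)=E[\min(r,n)\,|\,\theta]$, and let $\mathcal E_0$ be the Dirichlet form at $\sigma=0$. For any function $b$ of $\theta$ we have $\mathcal E_0(b)\le2E[\bar r_1b^2]$. Take $b=h/(\bar r_1+\eta)$ in (1) and let $\eta\downarrow0$. This gives
$$\kappa\le E[h^2/\bar r_1]\le2v(0)<\infty . \tag{11}$$
Also $\kappa>0$, because $E[\bar r]\le1$.

*Lower bound.* Take $f=b(\theta)e^z$ with $b=h/(\bar r+\eta)$. Then $E[hf]=e^{\sigma^2}E[hb]$. We have $C\le re^{-z}$ and $C\le\sqrt r\,e^{-(z+z')/2}$, so
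$$\mathcal E(f)=E[Cf(\theta,z)^2]-E[Cf(\theta,z)f(\theta',z')]\le e^{\sigma^2}E[\bar rb^2]+e^{3\sigma^2/4}E[\sqrt r\,|b(\theta)b(\theta')|].$$
Since $E[1\{r>0\}b(\theta')^2]=E[r\,b(\theta)^2]$, the Cauchy-Schwarz inequality bounds the last expectation by $E[\bar rb^2]$. Moreover $E[\bar rb^2]\le E[hb]$. Thus (1) gives $v\ge E[hb]e^{\sigma^2}/(1+e^{-\sigma^2/4})$, and we let $\eta\downarrow0$.

*Upper bound.* Put $d=\sigma^{-1/2}$, $\Lambda=e^{-d\xi-d^2/2}$ and $\Lambda'=e^{-d\xi'-d^2/2}$. Then $E[\Lambda]=1$ and, as $\sigma\to\infty$,
$$E[\Lambda^2]=e^{d^2}\to1,\qquad E[\Lambda^2e^z]=e^{\sigma^2-2d\sigma+d^2}=o(e^{\sigma^2}).$$
For bounded $f$, let $f_0(\theta)=E[\Lambda f\,|\,\theta]$ and
$$\Delta_0=f_0(\theta)-f_0(\theta')=E[\Lambda\Lambda'\Delta\,|\,\theta,\theta'].$$
Since $\min(1,r)\le C(e^z+e^{z'})$, the conditional Cauchy-Schwarz inequality gives
$$\mathcal E_0(f_0)\le2E[\Lambda^2]E[\Lambda^2e^z]\,\mathcal E(f)=o(e^{\sigma^2})\,\mathcal E(f),$$
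uniformly in $f$.

Fix $n\ge1$ and put $W=h(\theta)\min(r,n)/\bar r_n(\theta)$ and $\kappa_n=E[h^2/\bar r_n]$. By (11), $\kappa_n$ is finite. We have
$$E[W\,|\,\theta]=h,\qquad E[W^2/r]\le\kappa_n,\qquad E[W^2]\le E[W^2/\min(1,r)]\le n\kappa_n.$$
The first of these gives the decomposition
$$E[hf]=E[W\Lambda'\Delta J]+E[W\Lambda'\Delta(1-J)]+E[hf_0]-E[W\Delta_0].$$
Recall that $C=re^{-z}$ when $J=1$ and $C=e^{-z'}$ when $J=0$. By the Cauchy-Schwarz inequality and (1), the squares of the four terms are at most
$$\kappa_ne^{\sigma^2+d^2}\mathcal E(f),\qquad n\kappa_nE[\Lambda^2e^z]\,\mathcal E(f),\qquad v(0)\,\mathcal E_0(f_0),\qquad 2n\kappa_n\,\mathcal E_0(f_0).$$
The last three are $o(e^{\sigma^2})\mathcal E(f)$. Hence (1) gives $\limsup_{\sigma\to\infty}e^{-\sigma^2}v\le\kappa_n$. Finally, $\kappa_n\to\kappa$ by (11) and dominated convergence. □

### 5.5 Proof of Theorem 4 and an example

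*Part (i).* If $\sigma_{\rm opt}\ge1$, then Theorems 3 and 2(i) give
$$\frac{\kappa e^{\sigma_{\rm opt}^2}}{\sigma_{\rm opt}^2}\le\frac{1+\mathrm{IF}(\sigma_{\rm opt})}{\sigma_{\rm opt}^2}\le1+\mathrm{CT}(1)\le e^{1+a_0}\{1+\mathrm{IF}(0)\},$$
and $e^{1+a_0}<5$.

*Part (ii).* Use the notation of Section 5.3. We may assume that $E[H^2]>0$, since otherwise (12) below is trivial. Write $\langle X\rangle=E[H^2X]/E[H^2]$, and let $j_s$ and $j_u$ be $E(\partial_sH)^2$ and $E(\partial_uH)^2$ divided by $E[H^2]$. By (9), $j_s+j_u\le\sigma^2/4$.

Lemma 4(i) gives $\langle s\rangle\ge-2\sqrt{j_s}$ and $m_0-\langle|u|\rangle\le\sqrt{j_u\langle|u|\rangle}$. The second inequality implies $\langle|u|\rangle\ge m_0-\sqrt{m_0j_u}$. Therefore
$$\langle s+|u|\rangle\ge m_0-\frac\sigma2\sqrt{4+m_0}.$$
Since $J=1\{\sigma(\xi-\xi')>\log r\}$, wherever $r>0$ we have
$$\sigma\{J\xi+(1-J)\xi'\}\ge\sigma\max(\xi,\xi')-\ell.$$
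For $\sigma^2\ge4+4.5\ell$, the symmetric form of (2) now gives
$$\sigma v_\epsilon'\ge(0.2255\sigma^2+0.5641\sigma-\ell)\,\mathcal E(f)\ge2.03\,\mathcal E(f). \tag{12}$$
Here $\mathcal E(f)=E[h(I-P)(\epsilon+I-P)^{-2}h]$. This is continuous in $h$, uniformly in $\sigma$. Since $v$ is finite, it increases to $v$ as $\epsilon\downarrow0$ by the spectral theorem. Integrating (12) and passing to the limit yields $\sigma\mathrm{IF}'\ge2.03(1+\mathrm{IF})>2\,\mathrm{IF}$ almost everywhere on this range, which proves part (ii).

*Part (iii).* Let $\theta\in\{-1,0,1\}$ and $h\propto\theta$. Take the independent proposal $q=(\eta,1-2\eta,\eta)$ and the posterior $\pi\propto(\eta,(1-2\eta)R,\eta)$. At $\theta=\pm1$ the acceptance probability is
$$\rho=(1-2\eta)A_R+2\eta A_1,\qquad A_R(z)=\int\min(1,Re^{z'-z})\,g(z')\,dz'.$$
On functions that are odd in $\theta$, the contributions of accepted moves to $1$ and $-1$ cancel, so $P$ acts as multiplication by $1-\rho$. Hence $v=E[1/\rho]\ge1$, with $\rho$ as displayed.

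Let $R\to\infty$ and $\eta=1/R$. Then $\mathrm{IF}(0)=1$, $\kappa\sim1/R$ and $\sup|\log r|=\log R$. Fix $\lambda\in(0,1)$ and take $\sigma^2=\lambda\log R$. Counting only proposals with $L>0$ gives
$$A_R\ge\Phi(b-\xi),\qquad b=\frac{\log R-\sigma^2}{\sigma}\to\infty .$$
The expectation $E[1/\Phi(b-\xi)]$ is finite for $b>0$, because its integrand is $O(\xi e^{-b\xi})$ as $\xi\to\infty$. It tends to 1 as $b\to\infty$ by dominated convergence. Thus $\mathrm{IF}(\sigma)\to1$, and
$$\frac1{\sigma_{\rm opt}^2}\le \mathrm{CT}(\sigma_{\rm opt})\le\frac{1+o(1)}{\lambda\log R}.$$
Since $\lambda<1$ is arbitrary, this and part (i) give $\sigma_{\rm opt}^2\sim\log R$. □

*The last assertion of Theorem 2(ii).* In the same example, let $R\to0$ and $\eta=R^2$. Then $\rho/R\to e^{-z}$ and $\rho/R\ge(1-2\eta)A_1$. Also $E[1/A_1]<\infty$, by Theorem 2(i) applied to the perfect proposal. Dominated convergence gives $Rv(\sigma)\to e^{\sigma^2}$ for each $\sigma$. The function $e^{\sigma^2}/\sigma^2$ is strictly increasing for $\sigma>1$. So for any $\tau>1$ and all small enough $R$, the function $\{1+\mathrm{IF}(\sigma)\}/\sigma^2$ is larger at $\sigma=\tau$ than at $\sigma=1$. □
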